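# Causal axioms without expected utility: which graphs force a decision maker to be Bayesian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schenone's representation theorem derives a causal directed acyclic graph (DAG) from preferences over interventions and bets, assuming subjective expected utility. We remove this assumption. With finitely many finite-valued variables, we ask only that preferences over monetary acts be transitive and strictly monotone and admit certainty equivalents. Conditional independence is required for arbitrary payments outside the conditioning event, which changes nothing under expected utility. Three axioms are then equivalent to a representation by a unique DAG, along which acts are evaluated recursively. The representation specifies which variables must be evaluated by expected utility and which must share a utility function. When mechanisms are also invariant under interventions, the axioms force subjective expected utility with Pearl's do-probabilities if and only if the graph joining nonadjacent variables is connected. We also find the exact criterion when invariance is required only for interventions on at most $k$ variables.

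KEYWORDS: causality, ambiguity, subjective expected utility, representation theorem, intervention preferences, Bayesian networks

JEL CLASSIFICATION: D80, D81

## 1 Introduction

Dana advises a ministry on schooling. In her view, ability ($A$) affects education ($E$), education affects lifetime earnings ($L$), and there are no other direct effects. She trusts this diagram much more than any numbers attached to it. In particular, she values a bet on a student's education by its worst expected payment over a range of probabilities. Dana does not maximize expected utility. Can her causal reasoning still be coherent?

Schenone [20] defines causation through the choices of a decision maker (DM) who intervenes on some variables and bets on the others. His main theorem relates axioms on those choices to a representation by a unique DAG. It cannot speak to Dana's case, because it assumes subjective expected utility under every intervention. Probabilities are in place before any causal axiom is imposed.

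We prove the representation theorem without that assumption. The variables are finite in number and range, as in [20]. Preferences need only be transitive and strictly monotone and admit certainty equivalents. We do not assume probabilistic beliefs, the sure-thing principle or continuity. Our notion of conditional independence allows arbitrary payments outside the conditioning event, and it reduces to the usual one under expected utility. There are three main results.

1. Three axioms hold if and only if a unique DAG represents the DM's preferences. Acts are evaluated one variable at a time, from effects back to causes. Two variables neither of which is an ancestor of the other must both be evaluated by expected utility, with a common utility function (Theorem 1).
2. If mechanisms are invariant under interventions, the same conclusion holds for every two *nonadjacent* variables. In this case all the axioms reduce to acyclicity and one dominance condition (Theorem 2).
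3. Suppose invariance is required only for interventions on at most $k$ variables. Link two nonadjacent variables when at most $k$ internally disjoint directed paths join them. The axioms force expected utility under these interventions if and only if the links connect all the variables (Theorem 3).

For example, suppose each variable is adjacent to fewer than half of the variables. Then acyclicity and dominance imply continuity, subjective probabilities, a single utility function and Pearl's truncated product formula. On such graphs, the expected utility assumption of [20] becomes a conclusion.

Section 2 works through Dana's case. Sections 3 to 6 give the model, the definition of cause, the axioms and the representation. Section 7 states the results and Section 8 discusses earlier work. Proofs are in Appendix A.

## 2 Where Dana may have doubts

Suppose Dana accepts the following principle. Take an act that depends only on a variable $i$ and on variables that $i$ does not influence. If the act is worth $c$ however those other variables are fixed, then it is worth $c$.

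Dana cannot then treat earnings as ambiguous. Let ability and earnings each be high or low. Suppose she values bets on ability by their expectation under a fair coin, and bets on earnings by their worst expectation when the probability of high earnings lies in $[1/3,2/3]$. Fix education by policy, so that neither $A$ nor $L$ influences the other, and consider the act paying 1 when $A$ and $L$ match. For each value of $A$ it is a bet on $L$ worth $1/3$. For each value of $L$ it is a bet on $A$ worth $1/2$. The principle gives it both values. This is Raiffa's hedging argument [19].

No policy separates $E$ from $A$ or from $L$ while leaving both variables of the pair free. Dana may therefore keep her doubts about education. The rule
$$V(F)=\sum_a\pi(a)\min_{q\in Q_a}\sum_e q(e)\sum_l\pi(l\mid e)F(a,e,l),$$
with all probabilities positive and each $Q_a$ compact, satisfies every axiom in this paper when an intervention deletes the corresponding step.

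Now let Dana add occupation ($O$), so that her diagram is $A\to E\to O\to L$. The nonadjacent pairs are $\{A,O\}$, $\{A,L\}$ and $\{E,L\}$, and they connect all four variables. By Theorem 3, the same axioms now force her to maximize expected utility.

## 3 Model and notation

### 3.1 General notation

The variables are $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. Variable $i$ ranges over a finite set $X_i$ with at least two elements. Write $X_{\mathcal K}=\prod_{i\in\mathcal K}X_i$ and $X=X_{\mathcal N}$. For $x\in X$, the vectors $x_{-i}$ and $x_{-ij}$ omit the indicated coordinates. The function $\mathbb 1_{x_{\mathcal K}}$ indicates the event that the variables in $\mathcal K$ take the values $x_{\mathcal K}$.

Two nodes of a directed graph are *adjacent* if an arrow joins them. Two distinct nodes are *incomparable* if no directed path leads from either to the other. A *topological order* of a DAG lists parents before children.

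### 3.2 Model description

The choice domain is that of [20]. A *policy* $p=x_{\mathcal H}$ fixes the variables in a set $\mathcal H\subsetneq\mathcal N$ and leaves $\mathcal N(p)=\mathcal N\setminus\mathcal H$ free. The policy that fixes nothing is $\varnothing$. Let $X(p)$ be the set of states that agree with $p$.

An *act* under $p$ is a function $F:X(p)\to\mathbb R$. A *bet on $i$* is a function $f:X_i\to\mathbb R$, regarded as an act whenever $i$ is free. Numbers are identified with constant acts. The DM has a weak preference $\succsim_p$ over acts for each $p$, and $\succsim$ denotes the whole family. Comparisons across policies play no role.

For a directed graph $G$ on $\mathcal N$, let $G_p$ be the subgraph induced on $\mathcal N(p)$. In $G_p$, the parents of $i$ are $Pa_p(i)$, and its nondescendants other than $i$ itself are $ND_p(i)$. We write $Pa(i)$ for $Pa_\varnothing(i)$.

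## 4 Definition of causal effect

We use Schenone's definition, which does not involve probabilities.

**Definition 1.** Variable $j$ *causes* $i\ne j$ if, for some $x\in X$, the preferences $\succsim_{x_{-i}}$ and $\succsim_{x_{-ij}}$ rank bets on $i$ differently. The set of causes of $i$ is $Ca(i)$. The *causal graph* $G(\succsim)$ has an arrow $j\to i$ exactly when $j\in Ca(i)$.

If $j\notin Ca(i)$, then changing $x_j$ does not change $\succsim_{x_{-i}}$. Hence $\succsim_{x_{-i}}$ depends on $x$ only through $x_{Ca(i)}$.

## 5 Axioms

**Assumption 1.** For every $p$, the relation $\succsim_p$ is reflexive and transitive, and:

- (i) if $F\ge F'$ and $F\neq F'$, then $F\succ_pF'$;
- (ii) every act is indifferent to some constant.

The constant in (ii) is unique. We denote it by $V_p(F)$, and $V_p$ represents $\succsim_p$.

A *valuation* on a finite set $Y$ is a map $M:\mathbb R^Y\to\mathbb R$ that is strictly increasing in each coordinate and satisfies $M(c)=c$ for constants. Assumption 1 says exactly that each $\succsim_p$ is represented by a valuation. Two valuations that induce the same ranking are equal.

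An *index* is a continuous, strictly increasing $u:\mathbb R\to\mathbb R$ with $u(0)=0$ and $u(1)=1$. A valuation is *expected utility* (EU) if it equals
$$\mathbb E_{u,\pi}(f)=u^{-1}\Big(\sum_{y\in Y}\pi(y)u(f(y))\Big)$$
for an index $u$ and a full-support probability $\pi$. When $|Y|\ge2$, both are unique (Lemma 1).

We next define conditional independence. Let $i\in\mathcal N(p)$ and $\mathcal K\subset\mathcal L\subset\mathcal N(p)\setminus\{i\}$. For $a\in X_{\mathcal L}$, let $[f,a,h]$ be the act that agrees with $f$ when $x_{\mathcal L}=a$ and with $h$ otherwise.

**Definition 2.** The set $\mathcal K$ *screens $i$ from $\mathcal L$* under $p$ if the following holds. For every bet $f$ on $i$ and every $z\in X_{\mathcal K}$, there is a price $c\in\mathbb R$ such that
$$[f,a,h]\sim_p[c,a,h]$$
for all $a\in X_{\mathcal L}$ extending $z$ and all acts $h$ that depend only on $\mathcal L\cup\{i\}$.

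Once $\mathcal K$ is known, the price of a bet on $i$ depends neither on the rest of $\mathcal L$ nor on payments in other contingencies. If $V_p=\mathbb E_{u,\mu}$, this says that $\mu(x_i\mid x_{\mathcal L})=\mu(x_i\mid x_{\mathcal K})$. Schenone sets $h=0$, which loses nothing under expected utility. For general preferences the quantifier over $h$ is a real restriction, and it is needed (Example 4).

In the axioms, parents and nondescendants refer to $G(\succsim)$.

**Axiom 1 (acyclicity).** $G(\succsim)$ has no directed cycle.

**Axiom 2 (screening).** For every $p$ and $i\in\mathcal N(p)$, the set $Pa_p(i)$ screens $i$ from $ND_p(i)$ under $p$.

**Axiom 3 (no omitted variables).** If $j\in Ca(i)$, then for all $x$ and all bets $f,g$ on $i$,
$$f\succsim_{x_{-i}}g\iff\mathbb 1_{x_j}f\succsim_{x_{-ij}}\mathbb 1_{x_j}g.$$

Axioms 1 and 3 are Axiom 1 and Assumption 1(ii) of [20]. Axiom 2 is the causal Markov condition stated in terms of choice. It replaces Axioms 2–4 of [20], for reasons given in Appendix B.

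Two further axioms are used after Theorem 1. The first is Axiom 5 of [20].

**Axiom 4 (invariance).** For every $p$, $i\in\mathcal N(p)$, $x\in X(p)$ and bets $f,g$ on $i$,
$$\mathbb 1_{x_{Pa(i)}}f\succsim_\varnothing\mathbb 1_{x_{Pa(i)}}g\iff\mathbb 1_{x_{Pa_p(i)}}f\succsim_p\mathbb 1_{x_{Pa_p(i)}}g.$$

**Axiom 5 (causal dominance).** Let $i\in\mathcal N(p)$, and let $F,F'$ depend only on $ND_p(i)\cup\{i\}$. If $F(\cdot,x_{-i})\succsim_{x_{-i}}F'(\cdot,x_{-i})$ for every $x\in X(p)$, then $F\succsim_pF'$.

Axiom 5 formalizes the principle of Section 2. It permits reasoning by cases only over variables that $i$ does not influence.

## 6 Representation

We first represent a single preference $\succsim_p$, and then the family. Let $G$ be a DAG on $\mathcal N$.

**Definition 3.** A *system* on $G_p$ assigns to each $i\in\mathcal N(p)$ and $x\in X(p)$ a valuation $M_i^x$ on $X_i$ that depends on $x$ only through $x_{Pa_p(i)}$.

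A set $\mathcal C\subset\mathcal N(p)$ is *Bayesian* for the system if there are indices $u^x$, depending on $x$ only through the common parents $\bigcap_{i\in\mathcal C}Pa_p(i)$, such that $M_i^x$ is EU with index $u^x$ for all $i\in\mathcal C$ and all $x$.

A system defines operators on acts:
$$(T_iF)(x)=M_i^x\big(F(\cdot,x_{-i})\big).$$
If $F$ does not depend on $i$, then $T_iF=F$. If $i_1,\dots,i_n$ is a topological order of $G_p$, then $T_{i_{m+1}}\cdots T_{i_n}F$ depends only on $i_1,\dots,i_m$. Each $T_i$ preserves the relation "$F\ge F'$ and $F\ne F'$". It follows that $T_{i_1}\cdots T_{i_n}$ is a valuation on $X(p)$.

**Definition 4.** The *blocks* of $G_p$ are the connected components of the undirected graph that joins incomparable variables of $G_p$. The *clusters* of $G$ are the connected components of the undirected graph that joins nonadjacent variables of $G$. A component is *nontrivial* if it has at least two elements.

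**Definition 5.** $G_p$ *represents* $\succsim_p$ if there is a system on $G_p$ for which every nontrivial block is Bayesian and, for some topological order of $G_p$,
$$V_p=T_{i_1}\cdots T_{i_n}.\tag{1}$$

Take $E\leftarrow A\to L$, whose blocks are $\{A\}$ and $\{E,L\}$. Given ability, the DM evaluates $E$ and $L$ by expected utility with independent beliefs. Her risk attitude may depend on ability. Her valuation for ability itself is unrestricted.

A family $(M^x)_{x\in X}$ *varies with $j$* if $M^x\ne M^y$ for some $x,y$ that differ only in coordinate $j$.

**Definition 6.** $G$ *represents* $\succsim$ if:

- (i) each $G_p$ represents $\succsim_p$, through a system $(M^x_{i,p})$;
- (ii) $M^x_{i,x_{-ij}}=V_{x_{-i}}$ for all $x$ and all $i\ne j$;
- (iii) $V_{x_{-i}}$ varies with $j$ whenever $j\to i$.

Condition (ii) orients the arrows. Suppose only $i$ and $j$ are free. If $j\to i$, then observing $j$ and setting $j$ have the same effect on bets on $i$. Otherwise, setting $j$ has no effect on those bets. Condition (iii) excludes idle arrows.

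## 7 Results

**Theorem 1.** *Let $\succsim$ satisfy Assumption 1. Axioms 1, 2 and 3 hold if and only if some DAG represents $\succsim$. In that case the DAG is $G(\succsim)$, the system for each policy is unique, and (1) holds for every topological order.*

Suppose that $V_p=\mathbb E_{u,\mu_p}$ for all $p$, as in [20]. Then $M^x_{i,p}$ is expected utility under $\mu_p(\cdot\mid x_{Pa_p(i)})$, and (1) says that $\mu_p$ factorizes along $G_p$. This case is Schenone's Theorem 1, with the corrections explained in Appendix B.

In general, Theorem 1 derives probabilities from the axioms. If $G_p$ consists of one nontrivial block, that block contains a root and so has no common parents. The DM then has a single index under $p$, and $V_p$ is EU with beliefs that factorize along $G_p$.

### 7.1 Invariant mechanisms and identification

A system on $G$ restricts to a system on each $G_p$, by keeping the valuations with $i\in\mathcal N(p)$ and $x\in X(p)$. It *generates* $\succsim$ if, for every $p$, its restriction satisfies (1) for some topological order.

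**Theorem 2.** *Let $\succsim$ satisfy Assumption 1. The following are equivalent.*

- *(a) Axioms 1, 2, 3 and 4 hold.*
- *(b) Axioms 1 and 5 hold.*
- *(c) $\succsim$ is generated by a system on a DAG $G$ in which each $M_i^x$ varies with every parent of $i$ and every nontrivial cluster is Bayesian.*

*In that case $G=G(\succsim)$ and $M_i^x=V_{x_{-i}}$.*

The valuations $M_i^x$ can be read from the ranking of conditional bets under $\succsim_\varnothing$ (Proposition 2). Thus the graph and the preference without intervention determine every intervention preference, even when the DM has no probabilistic beliefs.

### 7.2 When expected utility and do-probabilities follow

Fix a DAG $G$ and an integer $k\ge0$. Let $\Gamma_k(G)$ be the undirected graph that joins two variables if they are nonadjacent in $G$ and there are at most $k$ internally disjoint directed paths between them. The components of $\Gamma_0(G)$ are the blocks of $G$. For $k\ge N-2$, the components of $\Gamma_k(G)$ are the clusters.

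Let $\mathcal R_k(G)$ be the set of preferences with causal graph $G$ that satisfy Assumption 1, Axioms 1–3, and Axiom 4 for policies fixing at most $k$ variables. This set is never empty, as the proof of the next theorem shows.

**Theorem 3.**

*(a) Suppose $\Gamma_k(G)$ is connected. For each member of $\mathcal R_k(G)$ there are a unique index $u$ and unique positive probability kernels $\pi_i$ such that, for every policy $p$ fixing at most $k$ variables,*
$$V_p=\mathbb E_{u,\mu_p},\qquad\mu_p(x)=\prod_{i\in\mathcal N(p)}\pi_i(x_i\mid x_{Pa(i)})\quad(x\in X(p)).\tag{2}$$

*(b) If $\Gamma_k(G)$ is disconnected, then some member of $\mathcal R_k(G)$ has every $V_p$ continuous while $V_\varnothing$ is not EU.*

*(c) The valuations $M^x_{i,\varnothing}$ are EU for all members of $\mathcal R_k(G)$ if and only if $i$ is not isolated in $\Gamma_k(G)$. The valuation $V_\varnothing$ is continuous for all members if and only if $\Gamma_k(G)$ has no isolated node.*

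The beliefs in (2) are Pearl's do-probabilities [17]. Taking $k=N-1$ gives the following.

**Corollary 1.** *For a DAG $G$, the following are equivalent.*

- *Every preference with causal graph $G$ that satisfies Assumption 1 and Axioms 1 and 5 has the form (2) for all policies.*
- *The variables cannot be split into two nonempty sets such that every member of one is adjacent to every member of the other.*

*Both hold if every variable has fewer than $N/2$ neighbors.*

### 7.3 Null states

Assumption 1(i) excludes null states, and with them deterministic mechanisms. The dominance characterization extends to that case. A *partial valuation* on $Y$ is a map $f\mapsto M(f|_S)$, where $M$ is a valuation on a nonempty *support* $S\subset Y$.

**Proposition 1.** *Suppose each $\succsim_p$ is represented by a partial valuation. Axioms 1 and 5 hold if and only if $\succsim$ is generated by a system of partial valuations on a DAG $G$ with two properties.*

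- *Each $M_i^x$ varies with every parent of $i$.*
- *For every $x$ and all nonadjacent $i\neq j$, either one of $M_i^x,M_j^x$ has a one-point support, or both are EU on their supports with the same index.*

*In that case $G=G(\succsim)$.*

## 8 Literature Review

The framework, the definition of cause, and Axioms 1, 3 and 4 are due to Schenone [20]. The April 2020 revision of that paper reorganizes the axioms and keeps the expected utility assumption. Halpern and Piermont [9] derive a structural model, a probability and a utility from preferences over interventions alone. Their primitives differ from ours, and their axioms deliver expected utility whatever the causal structure.

The closest results outside causality concern two independent sources of uncertainty. Mongin and Pivato [16] and Mongin [15], building on separability theory such as Gorman's [7], show that evaluating a matrix of payments both by rows and by columns forces expected utility. Grabisch, Monet and Vergopoulos [8] derive expected utility from behavioral stochastic independence, and Li, Rohde and Wakker [13] study the conflict between the two orders of aggregation. This mechanism drives our proofs. In our terms, those papers treat a graph with no arrows. To our knowledge, what is new here is the treatment of arbitrary causal graphs and interventions: the block and cluster representations, the dependence of utility on common parents, and the exact criteria of Theorem 3.

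Lemma 2, on commuting valuations, is a tool for which we claim no novelty. For continuous functions it belongs to the theory of bisymmetry (Aczél [1], Maksa [14]). That a single strictly increasing bisymmetric mean is automatically continuous was shown by Burai, Kiss and Szokol [3] in the symmetric case, and by Kiss and Okamura [11] and Burai, Kiss and Szokol [4] in general. We need a version for two different means and include a proof. It borrows from [3] the idea of turning one discontinuity into uncountably many.

Recursive evaluation as in (1) is familiar from dynamic choice, for example Epstein and Schneider [6]. Ke and Zhang [10] study recursive evaluation of multidimensional lotteries, where probabilities are given. The idea that reasoning by cases needs a causal proviso, which underlies Axiom 5, is discussed by Pearl [18]. Bareinboim, Brito and Pearl [2] characterize causal Bayesian networks by local conditions, taking interventional probabilities as primitives.

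## A Proofs

We use three classical results.

- **Aczél's theorem [1].** Let $Q:\mathbb R^2\to\mathbb R$ be continuous and strictly increasing in each argument, with $Q(s,s)=s$ and $Q(Q(a,b),Q(c,d))=Q(Q(a,c),Q(b,d))$. Then $Q(s,t)=u^{-1}(\lambda u(s)+(1-\lambda)u(t))$ for an index $u$ and some $\lambda\in(0,1)$.
- **Jensen's equation [12].** A locally bounded function on an open convex subset of $\mathbb R^m$ that preserves midpoints is affine.
- **Menger's theorem.** In a directed graph with no arrow $i\to j$, the largest number of internally disjoint directed paths from $i$ to $j$ equals the least number of other nodes whose deletion destroys all such paths.

### A.1 Commuting valuations

**Lemma 1.** *(a) Let $J$ be an open interval, $\lambda,\kappa\in(0,1)$, and $\Phi:J^m\to\mathbb R$ nondecreasing. If $\Phi(\lambda s+(1-\lambda)t)=\kappa\Phi(s)+(1-\kappa)\Phi(t)$ for all $s,t$, then $\Phi$ is affine.*

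*(b) If $|Y|\ge2$ and $\mathbb E_{u,\pi}=\mathbb E_{v,\rho}$, then $u=v$ and $\pi=\rho$.*

*Proof.* (a) Put $r=(s+t)/2$ and use the identity of Daróczy and Páles [5],
$$r=\lambda\big(\lambda r+(1-\lambda)s\big)+(1-\lambda)\big(\lambda t+(1-\lambda)r\big).$$
It gives $\Phi(r)=(\kappa^2+(1-\kappa)^2)\Phi(r)+\kappa(1-\kappa)(\Phi(s)+\Phi(t))$, so $\Phi$ preserves midpoints. Monotonicity makes $\Phi$ locally bounded, and hence affine.

(b) Evaluate bets that pay one amount at a point $y_0$ and another elsewhere. This shows that $v\circ u^{-1}$ satisfies (a) on $u(\mathbb R)$, with $\lambda=\pi(y_0)$ and $\kappa=\rho(y_0)$. It is affine and fixes 0 and 1, so $u=v$. Indicator bets then give $\pi=\rho$. ∎

Valuations $M$ on $Y$ and $M'$ on $Z$ *commute* if, for every $\varphi\in\mathbb R^{Y\times Z}$,
$$M\big(y\mapsto M'(\varphi(y,\cdot))\big)=M'\big(z\mapsto M(\varphi(\cdot,z))\big).$$

**Lemma 2.** *Let $|Y|,|Z|\ge2$. Then $M$ and $M'$ commute if and only if both are EU with the same index.*

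*Proof.* Sufficiency is an exchange of finite sums. For necessity, fix $y_0\in Y$ and $z_0\in Z$. Let $P(s,t)$ be the value under $M$ of the bet paying $s$ at $y_0$ and $t$ elsewhere. Define $Q$ from $M'$ and $z_0$ in the same way. Both are valuations on a two-point set, and
$$P(Q(a,b),Q(c,d))=Q(P(a,c),P(b,d)).\tag{3}$$

*Step 1: $P$ and $Q$ are continuous.* Call a strictly increasing $\tau:\mathbb R\to\mathbb R$ a *$Q$-map* if $\tau(Q(s,t))=Q(\tau(s),\tau(t))$ for all $s,t$. By (3), all sections $P(\cdot,c)$ and $P(c,\cdot)$ are $Q$-maps. Call $\beta$ a *barrier* if there is $\alpha<\beta$ such that $Q(\alpha,t)>\beta$ for all $t>\beta$. We establish three facts.

(i) *There are at most countably many barriers.* By increasing $\alpha$, we may take it rational. Since $Q(\alpha,\beta)<\beta$, the monotone function $Q(\alpha,\cdot)$ is discontinuous at $\beta$. Each of these countably many functions has at most countably many discontinuities.

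(ii) *If $\tau$ is a $Q$-map, and either $\beta$ is a barrier or $\tau(\beta)<\tau(\beta+)$, then $\tau(\beta+)$ is a barrier.* In the first case take $\alpha$ from the definition, and in the second take $\alpha=\beta$. Either way, $\tau(\alpha)<\tau(\beta+)$ and $Q(\alpha,t)>\beta$ for all $t>\beta$. Given $t'>\tau(\beta+)$, choose $t>\beta$ with $\tau(t)<t'$. Then
$$Q(\tau(\alpha),t')>Q(\tau(\alpha),\tau(t))=\tau(Q(\alpha,t))\ge\tau(\beta+).$$

(iii) *For every $\beta$, the nondecreasing function $\psi(c)=\inf_{b>\beta}P(b,c)$ takes uncountably many values.* Write $s\ll t$ if $P(b,s)\le P(\beta,t)$ for some $b>\beta$. This implies
$$\psi(s)<P(b,s)\le P(\beta,t)\le\psi(t),$$
and hence $s<t$. For any $t>\beta$ we have $\beta\ll t$, with witness $b=P(\beta,t)$.

Suppose $s\ll t$ with witness $b$, and put $r=Q(s,t)$. By (3),
$$P(Q(\beta,b),s)=Q(P(\beta,s),P(b,s))\le Q(P(\beta,s),P(\beta,t))=P(\beta,r),$$
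$$P(Q(b,\beta),r)=Q(P(b,s),P(\beta,t))\le P(\beta,t).$$
Both $Q(\beta,b)$ and $Q(b,\beta)$ exceed $\beta$, so $s\ll r\ll t$.

Repeated bisection gives points $s_q$, indexed by the dyadic $q\in[0,1]$, such that $s_q$ and $\psi(s_q)$ are strictly increasing in $q$. For $\theta\in[0,1]$ let $c_\theta=\sup\{s_q:q\le\theta\}$. If $\theta<\theta'$, choose dyadic $q,q'$ with $\theta<q<q'<\theta'$. Then $\psi(c_\theta)\le\psi(s_q)<\psi(s_{q'})\le\psi(c_{\theta'})$. This proves (iii).

If $\beta$ were a barrier, (ii) applied to $P(\cdot,c)$ would make every $\psi(c)$ a barrier, contradicting (i) and (iii). So there are no barriers, and by (ii) every section of $P$ is right-continuous. The same argument for $-P(-s,-t)$ and $-Q(-s,-t)$ gives left-continuity. Being monotone and separately continuous, $P$ is continuous. Exchanging the roles of $P$ and $Q$ shows that $Q$ is continuous.

*Step 2: $Q$ is bisymmetric.* On $\mathbb R^4$ define
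$$\Lambda(a,b,c,d)=Q(Q(a,b),Q(c,d)),\qquad\Lambda'(a,b,c,d)=Q(Q(a,c),Q(b,d)).$$
Apply $P$ to vectors coordinatewise. By (3), $\Lambda(P(v,w))=P(\Lambda(v),\Lambda(w))$, and likewise for $\Lambda'$. The two functions agree at vectors with equal middle coordinates. They also agree at every $w=(s,s,t,t)$.

Fix $v=(a,b,c,d)$. Put $s_\theta=(1-\theta)b+\theta c$ and $t_\theta=(1-\theta)c+\theta b$. The continuous functions
$$P(b,s_\theta)-P(c,t_\theta)\quad\text{and}\quad P(s_\theta,b)-P(t_\theta,c)$$
both equal $b-c$ at $\theta=0$, and they are negatives of each other at $\theta=1$. One of them therefore vanishes at some $\theta\in[0,1]$. For $w=(s_\theta,s_\theta,t_\theta,t_\theta)$, one of $P(v,w)$ and $P(w,v)$ has equal middle coordinates. The functions $\Lambda$ and $\Lambda'$ agree at that vector and at $w$. Strict monotonicity of $P$ gives $\Lambda(v)=\Lambda'(v)$.

*Step 3: linearity.* Aczél's theorem gives an index $u$ and a weight $\lambda$ for $Q$. Commutation implies $M(Q(f,g))=Q(M(f),M(g))$ for all $f,g\in\mathbb R^Y$. Hence $\Phi(s)=u(M(u^{-1}\circ s))$, defined on $u(\mathbb R)^Y$, satisfies Lemma 1(a) with $\kappa=\lambda$, and is affine. It is strictly increasing and fixes constants. Its coefficients are therefore positive and sum to one, and its constant term is zero. Thus $M=\mathbb E_{u,\pi}$.

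In particular, $P$ is EU with index $u$. Repeating this step with $P$ and $M'$ in place of $Q$ and $M$ shows that $M'$ is EU with index $u$. ∎

### A.2 A single policy

Fix a DAG $G$ and a policy $p$. Given a system on $G_p$, say that nonadjacent variables $i$ and $j$ *commute* if $M_i^x$ and $M_j^x$ commute for every $x$. Neither valuation depends on $x_i$ or $x_j$, so this implies $T_iT_j=T_jT_i$.

**Lemma 3.** *Let $\Gamma$ be an undirected graph on $\mathcal N(p)$ whose edges join variables nonadjacent in $G_p$. The endpoints of every edge commute if and only if every nontrivial component of $\Gamma$ is Bayesian.*

*Proof.* Sufficiency follows from Lemma 2. For necessity, let $\mathcal C$ be a nontrivial component and fix $x$. By Lemma 2, each $M_i^x$ with $i\in\mathcal C$ is EU. By Lemma 1(b), its index is unique. These indices agree along edges, so they have a common value $u^x$.

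If $l$ fails to be a parent of some $i\in\mathcal C$, then changing $x_l$ leaves $M_i^x$, and hence $u^x$, unchanged. Changing one coordinate at a time shows that $u^x$ depends only on the common parents. ∎

The next lemma concerns the following property:
$$V_p(F)=V_p(T_iF)\quad\text{whenever }i\in\mathcal N(p)\text{ and }F\text{ depends only on }ND_p(i)\cup\{i\}.\tag{4}$$

**Lemma 4.** *(a) Property (4) implies (1) for every topological order.*

*(b) If all incomparable variables commute and (1) holds for one topological order, then (4) holds.*

*Proof.* (a) The act $T_{i_{m+1}}\cdots T_{i_n}F$ depends only on $i_1,\dots,i_m$, and $i_1,\dots,i_{m-1}\in ND_p(i_m)$. Apply (4) for $m=n,\dots,1$. The final act is constant.

(b) Take two distinct topological orders. The first has a consecutive pair that the second lists in reverse. This pair is incomparable. Swapping it gives a topological order with fewer inversions relative to the second, and it leaves the composition unchanged. Thus (1) holds for every topological order.

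Now choose an order that lists $ND_p(i)$, then $i$, then the descendants of $i$. The operators of the descendants leave $F$ and $T_iF$ unchanged, and $T_iT_iF=T_iF$. This gives (4). ∎

**Proposition 2.** *Under Assumption 1, $G_p$ represents $\succsim_p$ if and only if $Pa_p(i)$ screens $i$ from $ND_p(i)$ for every $i\in\mathcal N(p)$. The representing system is then unique and satisfies (4), and for all bets $f,g$ on $i$,*
$$\mathbb 1_{x_{Pa_p(i)}}f\succsim_p\mathbb 1_{x_{Pa_p(i)}}g\iff M_i^x(f)\ge M_i^x(g).\tag{5}$$

*Proof.* Assume screening. Let $M_i^x(f)$ be the price of $f$ given $x_{Pa_p(i)}$. Strict monotonicity makes the price unique, so $M_i^x(c)=c$. If $f\ge g$ and $f\ne g$, then $[f,a,0]\succ_p[g,a,0]$, so $f$ has the higher price. We therefore have a system.

Let $F$ depend only on $ND_p(i)\cup\{i\}$. For each $a\in X_{ND_p(i)}$ in turn, replace the bet that $F$ pays at $a$ by its price. Every intermediate act depends only on $ND_p(i)\cup\{i\}$, so every replacement preserves indifference. The result is $T_iF$. This proves (4), and Lemma 4(a) gives (1).

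Let $i$ and $j$ be incomparable, and let $\mathcal U$ be the set of ancestors of $i$ or $j$ in $G_p$. Then $\mathcal U$ contains the parents of both. Moreover, $\mathcal U\cup\{j\}\subset ND_p(i)$ and $\mathcal U\cup\{i\}\subset ND_p(j)$. Fix $x\in X(p)$ and $\varphi\in\mathbb R^{X_i\times X_j}$, and put $F=\mathbb 1_{x_{\mathcal U}}\varphi$. By (4),
$$V_p(T_iT_jF)=V_p(F)=V_p(T_jT_iF).$$
The outer acts are $c\,\mathbb 1_{x_{\mathcal U}}$ and $c'\,\mathbb 1_{x_{\mathcal U}}$, where $c$ and $c'$ are the two iterated values of $\varphi$ under $M_i^x$ and $M_j^x$. Strict monotonicity gives $c=c'$. So incomparable variables commute, and every nontrivial block is Bayesian by Lemma 3.

Conversely, take a representing system. Lemmas 3 and 4(b) give (4). Let $a=x_{ND_p(i)}$ and $c=M_i^x(f)$. Then $T_i[f,a,h]=T_i[c,a,h]$, so the two acts are indifferent for every $h$ allowed in Definition 2. Since $c$ depends on $a$ only through the parents of $i$, screening holds.

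Finally, (4) gives $\mathbb 1_{x_{Pa_p(i)}}f\sim_pM_i^x(f)\,\mathbb 1_{x_{Pa_p(i)}}$, which yields (5). A valuation is determined by its ranking, so the system is unique. ∎

### A.3 The main results

**Lemma 5.** *Fix $i\neq j$. Suppose that for every $p=x_{-ij}$, the valuation $V_p$ equals $T_iT_j$ or $T_jT_i$ for a system with $M_i^y=V_{y_{-i}}$ for all $y\in X(p)$. Then $j$ causes $i$ if and only if $V_{x_{-i}}$ varies with $j$.*

*Proof.* If $V_{x_{-i}}$ varies with $j$, two distinct valuations cannot both agree with $V_{x_{-ij}}$ on bets on $i$. So $j$ causes $i$.

If it does not, then for a bet $f$ on $i$, the act $T_if$ is the constant $V_{x_{-i}}(f)$. The operator $T_j$ fixes $f$ and all constants. Hence $V_{x_{-ij}}(f)=V_{x_{-i}}(f)$ for all $x$ and $f$, and $j$ does not cause $i$. ∎

**Proof of Theorem 1.** Assume Axioms 1–3 and let $G=G(\succsim)$. It is a DAG by Axiom 1. Axiom 2 and Proposition 2 give condition (i) of Definition 6.

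For (ii), let $p=x_{-ij}$. If $j\to i$, then Axiom 3 and (5) show that $M^x_{i,p}$ and $V_{x_{-i}}$ rank bets alike, so they are equal. Otherwise $(i,j)$ is a topological order of $G_p$, and for every bet $f$ on $i$,
$$M^x_{i,p}(f)=T_iT_jf=V_p(f)=V_{x_{-i}}(f).$$
The last equality holds because $j$ does not cause $i$. Lemma 5 now gives (iii).

Conversely, let $G$ represent $\succsim$. If $j\to i$, then $V_{x_{-i}}$ varies with $j$ by (iii). If there is no such arrow, then $M^x_{i,x_{-ij}}$ does not depend on $x_j$, so by (ii) neither does $V_{x_{-i}}$. Lemma 5 gives $G=G(\succsim)$, and Axiom 1 follows. Proposition 2 gives Axiom 2. Condition (ii) and (5) give Axiom 3. The remaining claims follow from Proposition 2 and Lemma 4(a). ∎

Under Axioms 1–3, equation (5) shows that Axiom 4 holds at a policy $p$ if and only if
$$M^x_{i,p}=M^x_{i,\varnothing}\qquad\text{for all }i\in\mathcal N(p)\text{ and }x\in X(p).\tag{6}$$

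**Proof of Theorem 2.** (a)⇒(b). By Theorem 1 and (6), every policy's system is a restriction of one system on $G(\succsim)$. Taking $p=x_{-i}$ gives $M_i^x=V_{x_{-i}}$. The hypothesis of Axiom 5 therefore says that $T_iF\ge T_iF'$. Its conclusion follows from (4) and monotonicity.

(b)⇒(c). Let $G=G(\succsim)$ and $M_i^x=V_{x_{-i}}$. This is a system by the remark after Definition 1. If $F$ depends only on $ND_p(i)\cup\{i\}$, then so does $T_iF$, and
$$F(\cdot,x_{-i})\sim_{x_{-i}}(T_iF)(\cdot,x_{-i})\quad\text{for all }x\in X(p).$$
Axiom 5, used in both directions, gives (4). By Lemma 4(a), equation (1) holds for every policy and every topological order.

If $i$ and $j$ are nonadjacent and $p=x_{-ij}$, both orders are topological, so $M_i^x$ and $M_j^x$ commute. By Lemma 3, every nontrivial cluster is Bayesian. By Lemma 5, each $M_i^x$ varies with every parent of $i$.

(c)⇒(a). By Lemma 3, nonadjacent variables commute. Incomparable variables of $G_p$ are nonadjacent, so Lemma 3 makes every nontrivial block of $G_p$ Bayesian for the restricted system. Equation (1) at $p=x_{-i}$ gives $V_{x_{-i}}=M_i^x$. Hence $G$ represents $\succsim$. Theorem 1 gives Axioms 1–3 and $G=G(\succsim)$, and (6) gives Axiom 4. ∎

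**Proof of Theorem 3.** Call a policy *small* if it fixes at most $k$ variables. In a DAG, directed paths between two nodes run in at most one direction. By Menger's theorem, $\{i,j\}$ is thus an edge of $\Gamma_k(G)$ if and only if deleting some set $\mathcal H$ of at most $k$ other variables makes $i$ and $j$ incomparable.

*Necessary conditions.* Take a member of $\mathcal R_k(G)$, an edge $\{i,j\}$ with such a set $\mathcal H$, and any $x\in X$. Under $p=x_{\mathcal H}$, the valuations $M^x_{i,p}$ and $M^x_{j,p}$ commute. By (6), they equal $M^x_{i,\varnothing}$ and $M^x_{j,\varnothing}$. By Lemma 3, every nontrivial component of $\Gamma_k(G)$ is Bayesian for the system $(M^x_{i,\varnothing})$.

This proves the "if" parts of (c), since a composition of EU valuations is continuous.

If $\Gamma_k(G)$ is connected, then $\mathcal N$ is Bayesian. It has no common parents, because $G$ has a root. So $M^x_{i,\varnothing}=\mathbb E_{u,\pi_i(\cdot\mid x_{Pa(i)})}$ for a single index $u$. Substituting in (1) and using (6) gives (2). Lemma 1(b) makes $u$ and $\mu_\varnothing$ unique, and the kernels are conditional probabilities of $\mu_\varnothing$. This proves (a).

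*A construction.* Choose positive kernels $\pi_i$ that assign distinct distributions to distinct parent values. Let $S^0$ be the system of ordinary expectations under these kernels. Let $S$ be any system on $G$ whose valuations vary with every parent and for which every nontrivial component of $\Gamma_k(G)$ is Bayesian. One such system is $S^0$.

Define $V_p$ by (1). Use the restriction of $S$ if $p$ is small or if $k\ge N-2$, and the restriction of $S^0$ otherwise. We check Definition 6.

- For small $p$, incomparable pairs of $G_p$ are edges of $\Gamma_k(G)$, so (i) follows from Lemma 3. Any other policy uses $S^0$ or has a single free variable, and (i) is immediate.
- All policies with at most two free variables use the same system: $S$ if $k\ge N-2$, and $S^0$ otherwise. This gives (ii) and (iii).

By Theorem 1 and (6), the resulting preference lies in $\mathcal R_k(G)$. Its system under $\varnothing$ is $S$.

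*Sharpness.* For (b), let $S$ be EU with the kernels $\pi_i$, with index $t\mapsto t$ on one component and $t\mapsto t^3$ on all others. Every $V_p$ is continuous. If $V_\varnothing$ were $\mathbb E_{w,\mu}$, then by (5) every $M^x_{i,\varnothing}$ would have index $w$. This contradicts Lemma 1(b).

For the "only if" parts of (c), let $i$ be isolated. Put $K(f)=\max f$ if $\min f>0$, and $K(f)=\min f$ otherwise. The map $K$ is nondecreasing, fixes constants, and is discontinuous at $(0,1,\dots,1)$. Obtain $S$ from $S^0$ by giving $i$ the valuations
$$M_i^x(f)=\tfrac12K(f)+\tfrac12\sum_{y\in X_i}\pi_i(y\mid x_{Pa(i)})f(y).$$
They vary with every parent. They are discontinuous and hence not EU. On bets on $i$, the valuation $V_\varnothing$ is $K/2$ plus a linear function, so it is discontinuous too. ∎

**Proof of Corollary 1.** By Theorem 2, the preferences in question form $\mathcal R_{N-1}(G)$. The second condition says that $\Gamma_{N-1}(G)$ is connected, so the equivalence follows from Theorem 3.

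Suppose all degrees are below $N/2$. The neighborhoods of two adjacent variables together contain both variables and have fewer than $N$ elements. Some third variable is therefore adjacent to neither, and $\Gamma_{N-1}(G)$ is connected. ∎

**Proof of Proposition 1.** A partial valuation with a one-point support is an evaluation map, and it commutes with every partial valuation. Two partial valuations with larger supports commute if and only if they are EU on those supports with the same index, by Lemma 2. The second property in the proposition thus says exactly that nonadjacent variables commute.

Lemmas 4 and 5 do not use strict monotonicity. Neither does the argument for (b)⇒(c) in Theorem 2, apart from its appeal to Lemma 3. That argument therefore yields a generating system with both properties.

Conversely, take such a system. Then $V_{x_{-i}}=M_i^x$, and Lemma 5 gives $G=G(\succsim)$, so Axiom 1 holds. Lemma 4(b) gives (4). Since $V_p$ is nondecreasing, Axiom 5 follows as in (a)⇒(b). ∎

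## B Differences from the original formulation

Three examples explain why Axiom 2 and Definition 6 differ from their counterparts in the September 2019 version of [20]. In each, the variables are binary, the DM is risk neutral, and Assumption 1 of [20] holds.

**Example 1.** Let $N=2$. Let $\mu_\varnothing$ give probability $1/3$ to each of $00$ and $11$, and $1/6$ to each other state. Let intervention beliefs equal conditional beliefs. Each variable then causes the other. Yet both $1\to2$ and $2\to1$ represent the preference in the sense of [20, Definition 6], whose orientation condition applies only to arrows that are present. Our condition (ii) applies to all pairs, which restores uniqueness and the necessity of acyclicity.

**Example 2.** Let variables 1 and 2 be independent and uniform. Let variable 3 equal their sum modulo 2 with probability $3/4$, and let intervention beliefs be given by (2). The graph $1\to3\leftarrow2$ represents this preference in the sense of [20] and in ours. Variable 3 is nevertheless independent of its cause 1. So Axiom 2 of [20], which forbids this, is not necessary for a representation, and we omit it. We also ask only that an arrow matter in some context, whereas [20] requires minimality under every policy.

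**Example 3.** Keep $\mu_\varnothing$ from Example 2 and make beliefs uniform under all other policies. There are no causes, and the free variables are pairwise independent under every policy. Axioms 1–4 of [20] therefore hold. The policies with two free variables force a representing graph to have no arrows, but $\mu_\varnothing$ is not a product. This is why Axiom 2 screens off all nondescendants jointly.

## C The role of the hypotheses

In each example there are two variables and no causes, so $\Gamma_k(G)$ is connected for every $k$. In none is the preference EU.

**Example 4 (payments outside the conditioning event).** For $i=1,2$, let $\Pi_i$ be a compact convex set of full-support distributions on $X_i$ with more than one element. Let $V_p$ be the least expectation over products of members of these sets, taken over the free variables. Assumption 1 and Axioms 1, 3 and 4 hold. So does Axiom 2 if $h$ is restricted to zero, with price $\min_{\pi\in\Pi_i}\pi\cdot f$.

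**Example 5 (strict monotonicity).** Let $V_p(F)=\min F$. Certainty equivalents exist, preferences are weakly monotone, and Axioms 1 and 5 hold.

**Example 6 (certainty equivalents).** Choose full-support distributions $\pi_i\ne\rho_i$ on $X_i$. Rank acts by their expectation under the product of the $\pi_i$ for the free variables, and break ties using the product of the $\rho_i$. These preferences are complete, transitive and strictly monotone, and they satisfy Axioms 1 and 5. Some acts have no certainty equivalent.
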